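# A short convergence proof for a descent method for Ky Fan inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The descent algorithm of Bigi and Passacantando for Ky Fan inequalities is considered. It minimizes a merit function with bounded sublevel sets by backtracking along a continuous field of sufficient descent directions. Their convergence theorem is proved under the original assumptions by examining one trial step at one iterate. No analysis of vanishing stepsizes, mean value theorem or uniform estimate of the decrease is needed. The same proof covers continuous merit functions whose descent condition is stated through Dini derivatives. As a complement, their uniqueness theorem for convex bifunctions with suitable monotonicity moduli is obtained without second derivatives.

**Keywords** Ky Fan inequalities · merit function · descent algorithm · Armijo linesearch · global convergence

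## 1 Introduction

Ky Fan inequalities are a common format for optimization problems, variational inequalities and noncooperative games (see, for instance, Bigi et al (2013)). They can be solved by driving a merit function to zero with the linesearch of Armijo (1966). In their study of differentiated oligopolies, Bigi and Passacantando (2017) singled out two properties of the merit function that make this approach work. Their main result, Theorem 1, states that every cluster point of the iterates is then a solution, and the convergence of their gap and D-gap algorithms is deduced from it.

The difficulty in results of this kind is that the stepsizes might shrink so fast that the iterates stall before reaching a solution. The standard argument shows that the stepsizes would have to vanish along a subsequence, applies the mean value theorem to the last rejected step and passes to the limit through the continuity of the gradient (see, for instance, Bertsekas (1999, Proposition 1.2.1) and Weissmann (2026, Theorem 2.2.5)). This is the route of Bigi and Passacantando. A second argument establishes a uniform decrease on a ball around each point that is not a solution, and contrasts it with the convergence of the values (Polak, 1969, 1971). Related lower bounds for the stepsizes on compact sets appear in Truong and Nguyen (2018). Explicit bounds are available if the gradient is Lipschitz continuous (see Alshahrani (2026) for gap functions), but this is not assumed here.

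This note shows that the inequality that makes the linesearch finite already yields convergence. Written strictly at a cluster point that is not a solution, it carries over to a nearby iterate and forces the next value below the limit of a decreasing sequence. The closest earlier work is Polak's, to whom the analysis of one iteration near such a point is due. Comparing the value after one iteration with the limit value goes back to Zangwill (1969). The persistence of a strict inequality at a fixed stepsize is elementary and may well be folklore. No priority is claimed for these ideas: the contribution is to merge them into a single pair of inequalities, so that no intermediate estimate is left to prove.

Section 2 recalls the problem and the algorithm. Section 3 gives the proof, which relies on no earlier result, and compares it with the known ones. Two complements follow, on nonsmooth merit functions and on the uniqueness of the solution.

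## 2 Merit functions and the descent algorithm

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be continuously differentiable with $f(x,x)=0$ for all $x$. The problem is to

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\quad \forall y\in C. \tag{KFI}$$

A function $\psi:\mathbb R^n\to\mathbb R$ is a *merit function* on a closed set $X\subseteq\mathbb R^n$ if $\psi\ge0$ on $X$ and the solution set of (KFI) is $\{x\in X:\psi(x)=0\}$. The two properties and the algorithm below are those of Bigi and Passacantando (2017).

- **(P1)** The set $X$ is convex, and $\{x\in X:\psi(x)\le c\}$ is bounded for each $c>0$.
- **(P2)** For some $\nu>0$ and some continuous maps $d:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R$, the conditions
$$x+d(x)\in X,\qquad \sigma(x)>0,\qquad \langle\nabla\psi(x),d(x)\rangle\le-\nu\sigma(x)$$
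hold at every $x\in X$ that does not solve (KFI).

---

**Descent algorithm**

**Step 0.** Take $x^0\in X$, $\eta\in(0,\nu)$, $\delta\in(0,1)$ and $k=0$.

**Step 1.** Stop if $\psi(x^k)=0$.

**Step 2.** With $d^k=d(x^k)$ and $\sigma^k=\sigma(x^k)$, let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ that passes the test
$$\psi(x^k+td^k)\le\psi(x^k)-\eta t\sigma^k.$$

**Step 3.** Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

---

## 3 Convergence of the descent algorithm

**Theorem 1** (Bigi and Passacantando, 2017) *Let $\psi$ be a continuously differentiable merit function on $X$ for (KFI) that satisfies (P1) and (P2). Then, the descent algorithm is well defined. If it stops, its last iterate solves (KFI). Otherwise, the sequence $\{x^k\}$ is bounded and all its cluster points solve (KFI).*

*Proof* If $x\in X$ is not a solution, (P2) gives $\langle\nabla\psi(x),d(x)\rangle<-\eta\sigma(x)<0$. By the definition of the derivative, some $t\in\{1,\delta,\delta^2,\dots\}$ satisfies

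$$\psi(x+td(x))<\psi(x)-\eta t\sigma(x)<\psi(x). \tag{1}$$

Hence, Step 2 is finite, the iterates stay in the convex set $X$ and the values $\psi(x^k)$ decrease. If the algorithm stops, it does so at a zero of $\psi$ in $X$, that is, at a solution. Otherwise, $\{x^k\}$ is bounded by (P1) with $c=\psi(x^0)$.

Let $x^*$ be a cluster point. It belongs to the closed set $X$, and no iterate has a value below $\psi(x^*)$ since $\psi$ is continuous and the values decrease. Suppose $x^*$ is not a solution and fix $t$ as in (1) for $x=x^*$. As $\psi$, $d$ and $\sigma$ are continuous, an iterate $x^k$ close enough to $x^*$ satisfies

$$\psi(x^k+td^k)<\psi(x^k)-\eta t\sigma^k<\psi(x^*). \tag{2}$$

By the first inequality $t$ passes the test of Step 2, so that $t_k\ge t$. By the second,

$$\psi(x^{k+1})\le\psi(x^k)-\eta t_k\sigma^k\le\psi(x^k)-\eta t\sigma^k<\psi(x^*),$$

which is a contradiction. $\square$

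Since a bounded sequence has a cluster point, the existence result of Bigi and Passacantando follows too.

**Corollary 1** *Under the assumptions of Theorem 1 with $X$ nonempty, (KFI) has a solution.*

Notice that the trial step is chosen at $x^*$ and then kept fixed while the point moves. In the standard argument the point and the step vary together, which is why it needs the mean value theorem and the continuity of $\nabla\psi$. Both disappear here, together with the limits $\psi(x^k)-\psi(x^{k+1})\to0$ and $t_k\to0$ and the rejected steps.

Polak's approach has two stages: a decrease of some fixed $\varepsilon>0$ is established on a whole ball, and a convergence theorem shows that the ball cannot be visited infinitely often. The second inequality in (2) makes the constant $\varepsilon$ and the second stage unnecessary, since a single visit is already contradictory.

### 3.1 Nonsmooth merit functions

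The derivative of $\psi$ has been used only to obtain (1). Therefore, the shorter proof gives a more general statement.

**Corollary 2** *Theorem 1 remains true for a merely continuous merit function $\psi$, provided that the last condition in (P2) is replaced by*

$$\limsup_{t\downarrow0}\frac{\psi(x+td(x))-\psi(x)}{t}\le-\nu\sigma(x).$$

*Proof* Since $-\nu\sigma(x)<-\eta\sigma(x)<0$, the inequalities (1) hold for all small $t>0$. The rest of the proof of Theorem 1 is unchanged. $\square$

### 3.2 Uniqueness of the solution

If the solution is unique, Theorem 1 gives the convergence of the whole sequence. Theorem 4 of Bigi and Passacantando (2017) provides two sufficient conditions for uniqueness, the first of which requires $f$ to be twice continuously differentiable. A single first-order argument covers both.

Recall that a function $g$ is $\tau$-convex on $C$ if $g-\tau\|\cdot\|^2/2$ is convex on $C$. The bifunction $f$ is $\gamma$-c-monotone on $C$ if

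$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge\gamma\|y-x\|^2,\quad\forall x,y\in C,$$

and it is $\mu$-$\nabla_{xy}$-monotone on $C$ if

$$\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge\mu\|y-z\|^2,\quad\forall x,y,z\in C.$$

As in the original proof of the first case, the problem is reduced to a variational inequality, and the following classical fact is used. If $F:C\to\mathbb R^n$ is continuous and, for some $\theta>0$, satisfies $\langle F(y)-F(x),y-x\rangle\ge\theta\|y-x\|^2$ for all $x,y\in C$, then exactly one $x^*\in C$ satisfies

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C \tag{3}$$

(see Facchinei and Pang (2003, Theorem 2.3.3)).

**Theorem 2** *Let $\tau\ge0$ and let $f(x,\cdot)$ be $\tau$-convex on $C$ for each $x\in C$. Then, (KFI) has exactly one solution in each of the following cases:*

*a) $f$ is $\gamma$-c-monotone on $C$ with $\gamma+\tau/2>0$;*

*b) $f$ is $\mu$-$\nabla_{xy}$-monotone on $C$ with $\mu+\tau>0$.*

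*Proof* Set $F(x)=\nabla_yf(x,x)$. Differentiating $f(x,x)=0$ gives $F(x)=-\nabla_xf(x,x)$, while $\tau$-convexity gives

$$f(x,y)\ge\langle F(x),y-x\rangle+\tau\|y-x\|^2/2,\quad\forall x,y\in C. \tag{4}$$

Thus, any solution of (3) solves (KFI). Conversely, a solution $x^*$ of (KFI) minimizes $f(x^*,\cdot)$ over $C$, so it satisfies the optimality condition (3).

a) Fix $x,y\in C$ and let $h(t)=f(y+t(x-y),y)$. At the pair $(y+t(x-y),y)$, c-monotonicity reads $h(t)-th'(t)\ge\gamma t^2\|y-x\|^2$. This means that $h(t)/t+\gamma t\|y-x\|^2$ is nonincreasing on $(0,1]$. Since $h(0)=0$, comparing $t=1$ with $t\downarrow0$ yields

$$f(x,y)+\gamma\|y-x\|^2\le h'(0)=\langle F(y),y-x\rangle.$$

Together with (4), this gives $\langle F(y)-F(x),y-x\rangle\ge(\gamma+\tau/2)\|y-x\|^2$. Hence, (3) has exactly one solution.

b) Taking $z=x$ in the definition of $\nabla_{xy}$-monotonicity and using (4), any $x,y\in C$ satisfy

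$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge f(x,y)-\langle F(x),y-x\rangle+\mu\|y-x\|^2\ge(\mu+\tau/2)\|y-x\|^2.$$

Therefore, a) applies with $\gamma=\mu+\tau/2$. $\square$

A bounded sequence with only one cluster point converges, so the two theorems combine as follows.

**Corollary 3** *Under the assumptions of both Theorems 1 and 2, the descent algorithm either stops at the unique solution of (KFI) or generates a sequence that converges to it.*
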